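# Peak-pit Condorcet domains of maximum width are exponentially suboptimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Peak-pit Condorcet domains of maximum width are carried by rhombus tilings, and they include the domains of Black and Fishburn. Their maximum size $g(n)$ on $n$ alternatives is also the maximum number of cutpaths in an arrangement of $n$ pseudolines. The best published bounds, $\Omega(2.083^n)$ and $O(2.461^n)$, leave open whether this class can compete with the largest known Condorcet domains.

We prove that $g(n)\le 2.23^n$ for every $n$. Combined with a recent construction of Karpov, Markström, Moros, Riis and Zhou, this shows that $g(n)$ is exponentially smaller than the maximum size of a peak-pit domain. In particular, for $n\ge 730$ no largest peak-pit domain has maximum width. The proof reduces the bound to one inequality at each vertex of a tiling, and its numerical part can be checked with a calculator.

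## 1 Introduction

A set of linear orders is a *Condorcet domain* if pairwise majority voting is transitive whenever an odd number of voters choose their rankings from it. The maximum size $f(n)$ of such a domain on $n$ alternatives is known only for $n\le 8$ [12].

For a long time the search for large domains centred on one class, the peak-pit domains that contain two mutually reversed orders. Black's single-peaked domain belongs to it, and so does Fishburn's alternating scheme [4], which is optimal for $n\le7$. Galambos and Reiner [5] described such domains by pseudoline arrangements, and Danilov, Karzanov and Koshevoy [2] described them by rhombus tilings. Following Karpov and Slinko [9], we write $g(n)$ for the maximum size in this class and $h(n)$ for the maximum size of a peak-pit domain.

The recent records lie outside the class. Karpov, Markström, Riis and Zhou [8] found large peak-pit domains for $9\le n\le 20$ by an inductive search and deduced that $f(n)=\Omega(2.198139^n)$. They also proved that $g(9)=488$, which is below their new bound $h(9)\ge492$. Their table of $g(n)$ stops there. They observed that their domains have small diameter, and that after relabelling they use very few of the conditions $2N1$ and $2N3$ from which tiling domains are built. Later, Karpov, Markström, Moros, Riis and Zhou [6] constructed peak-pit domains of size at least $0.2029\cdot 2.23488^n$.

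These findings suggest that maximum width has an exponential cost. Proving this requires an upper bound on $g(n)$. Such bounds have been studied in discrete geometry, where $g(n)$ is the maximum number of *cutpaths* in an arrangement of $n$ pseudolines. Knuth [10] proved the bound $3^n$, Felsner and Valtr [3] improved it to $O(2.487^n)$, and Dallant [1] improved it to $O(2.461^n)$. Dallant also raised Bílka's lower bound from $\Omega(2.076^n)$ to $\Omega(2.083^n)$. All of these upper bounds are far above the known lower bounds for $h(n)$ and $f(n)$.

Here we prove that
$$g(n)\le 2.23^n\qquad\text{for every } n .$$
This limits how far the values of $g(n)$ in [8] can be pushed, and it falls below the growth rate obtained in [6]. It follows that $h(n)/g(n)$ grows exponentially, and that $g(n)<h(n)$ for all $n\ge730$. To our knowledge, the strict inequality was previously known only for $n=8,9,10$, from computer searches [1, 8, 12]. We also show that, for large $n$, a maximum Condorcet domain fails both $2N1$ and $2N3$ on linearly many disjoint triples, whichever axis is chosen.

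Our proof builds on three earlier ideas. Knuth [10] showed that along a cutpath each pseudoline is a *middle exit* at most once. Felsner and Valtr [3] read each path in both directions. Dallant [1] bounded the middle exits of the two directions jointly, by means of the Zone Theorem. We replace the count of middle exits by a finer count, of all the alternatives that a path has uncovered. This count and its time reversal satisfy local inequalities, which we exploit through edge weights and a Cauchy–Schwarz argument in the style of Schur's test.

### 1.1 Overview

Section 2 contains definitions and the results we quote about domain sizes. Section 3 recalls rhombus tilings. Section 4 proves the two combinatorial inequalities on which the argument rests, and Section 5 turns them into an inequality for edge weights. Section 6 proves the upper bound and its consequences. Section 7 lists the resulting bounds and some open problems. The numerical verification is in Appendix A.

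## 2 Definitions and Notation

A *domain* is a nonempty set of linear orders on $[n]=\{1,\dots,n\}$. We write an order as a string, best alternative first. Unless stated otherwise, the societal axis is $12\cdots n$.

A domain is *peak-pit* if every triple of alternatives has a member that is never first within the triple, or a member that is never last. Such a domain is a Condorcet domain [14]. A domain has *maximum width* if it contains an order and its reverse.

A triple $i<j<k$ satisfies $2N1$ if $j$ is never first within it, and $2N3$ if $j$ is never last. We call a domain a *$2N1$–$2N3$ domain* if every triple satisfies at least one of these two conditions.

The functions $f(n)$, $h(n)$ and $g(n)$ are the maximum sizes of, respectively, a Condorcet domain, a peak-pit domain, and a peak-pit domain of maximum width. As in [8], $g_w(n)$ is the maximum size of a Condorcet domain of maximum width that need not be peak-pit.

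**Observation 1.** *The maximum size of a $2N1$–$2N3$ domain on $[n]$ is $g(n)$, and $g(n+m)\ge g(n)g(m)$.*

*Proof.* Relabel a peak-pit domain of maximum width so that it contains $12\cdots n$ and its reverse. In a triple $i<j<k$, each of $i$ and $k$ then occurs both first and last, so the never condition concerns $j$. Conversely, these two orders can be added to any $2N1$–$2N3$ domain.

The inequality is from [2]. Take $2N1$–$2N3$ domains on $[n]$ and on $\{n+1,\dots,n+m\}$, and concatenate each order of the first with each order of the second. In a triple that meets both sets, the middle alternative is never last if it lies in $[n]$, and is never first otherwise. ∎

We quote two further results. They are used only in the corollaries.

* By [6, Theorem 1.1(iii)], for every $n\ge1$ there is a coherent, and hence peak-pit, domain of size at least $0.2029\,\Lambda^n$, where $\Lambda=2.234880\ldots$. Thus
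$$f(n)\ge h(n)\ge 0.2029\cdot 2.23488^n. \tag{1}$$
* By Raz [13], there is a constant $C\ge1$ such that $f(n)\le C^n$ for all $n$.

## 3 Rhombus tilings

Let $\xi_1,\dots,\xi_N$ be unit vectors in the open upper half-plane, listed clockwise. The sum of the segments $[0,\xi_i]$ is a $2N$-gon. A *tiling* divides it, edge to edge, into rhombi called *tiles*, whose sides are translates of these segments.

An edge parallel to $\xi_x$ has *label* $x$ and is called an $x$-edge. It is directed upwards, from its *tail* to its *head*. Each vertex is identified with the set of labels on a directed path to it from the bottom vertex. An $x$-edge with tail $v$ thus has head $v\cup\{x\}$. The boundary vertices are the initial and final segments of the label set, and all other vertices are *interior*.

We use the following facts from [2]. The first two rest on the work of Leclerc and Zelevinsky [11].

* **(T1)** The label sequences of the bottom-to-top directed paths of a tiling form a $2N1$–$2N3$ domain. Every $2N1$–$2N3$ domain is contained in a domain of this kind.
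* **(T2)** Any two vertices $v,w$ are *separated*: there are no $i<j<k$ with $j\in v\setminus w$ and $i,k\in w\setminus v$.
* **(T3)** Each pair of labels occurs in exactly one tile. The tiles with label $x$ form a strip from the left boundary to the right boundary, called the *$x$-track*. Consecutive tiles of the track share an $x$-edge, and the track contains every $x$-edge.

The paths in (T1) are the cutpaths of the dual pseudoline arrangement.

The *lower sides* of a tile are the two that start at its bottom vertex, and the other two are its *upper sides*. Suppose that we walk along the $x$-track, from one $x$-edge to the next, across a tile with labels $x$ and $y$. If we start from a lower side of the tile, then $y$ is added to the tail. If we start from an upper side, then $y$ is removed. When we walk to the right, $y$ is added if $y>x$ and removed if $y<x$. By (T3), each $y$ changes at most once, which gives the following.

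**Observation 2.** *Walk along the $x$-track from the edge with tail $p$ to the edge with tail $q$. The elements of $q\setminus p$ are added to the tail, the elements of $p\setminus q$ are removed, and nothing else changes. In particular, if $q\subsetneq p$, then the starting edge is an upper side of the first tile crossed.*

**The neighbourhood of a vertex.** Let $w$ be an interior vertex. We list the edges at $w$ from left to right:

* its *entries* (edges with head $w$) are $e_0,\dots,e_r$, with labels $z_0>\dots>z_r$ and tails $v_i=w\setminus\{z_i\}$;
* its *exits* (edges with tail $w$) are $d_0,\dots,d_t$, with labels $x_0<\dots<x_t$.

Entries other than $e_0,e_r$ and exits other than $d_0,d_t$ are called *middle*. Put
$$m=t-1,\qquad m^*=r-1 .$$
Thus $m$ is the number of middle exits, except that $m=-1$ when there is only one exit. The same holds for $m^*$ and the entries. Since an interior vertex has at least three edges, $m$ and $m^*$ are not both $-1$.

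The tiles at $w$ are as follows.

* Any two consecutive exits are the lower sides of a tile.
* Any two consecutive entries are the upper sides of a tile.
* The *left tile* has $e_0$ as a lower side and $d_0$ as an upper side.
* The *right tile* has $e_r$ as a lower side and $d_t$ as an upper side.

An edge that lies in two tiles is *branching* if it is a lower side of both, *merging* if it is an upper side of both, and *lateral* otherwise. At $w$, the middle exits and a sole entry are branching. The middle entries and a sole exit are merging. All other edges at $w$ are lateral.

**Symmetries.** A mirror reflection exchanges left and right and reverses the order of the labels. A half-turn keeps the labels, complements the vertices and reverses the edges. It turns entries into exits and exchanges left and right, so that $e_0$ and $d_t$ exchange roles, as do $e_r$ and $d_0$. A star on a quantity denotes its value in the half-turned tiling. This agrees with the notation $m^*$.

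## 4 Uncovered alternatives

For a vertex $v$, let $S(v)$ be the set of labels $x$ such that some $x$-edge has its tail contained in $v$. We think of these as the alternatives uncovered at $v$. Clearly $v\subseteq w$ implies $S(v)\subseteq S(w)$. For an edge $e$ from $v$ to $w$, put
$$\varphi(e)=|S(w)\setminus S(v)| .$$
The sum of $\varphi$ along a directed path telescopes, and the same is true of $\varphi^*$. Hence
$$\sum\varphi(e)\le N\quad\text{and}\quad\sum\varphi^*(e)\le N\qquad\text{along every directed path.} \tag{2}$$

A lateral edge $e$ is an upper side of exactly one tile. Let $e'$ be the lower side of that tile which ends at the tail of $e$, and put $\kappa(e)=\varphi(e')$. At an interior vertex with $t\ge1$ this gives
$$\kappa(d_0)=\varphi(e_0),\qquad \kappa(d_t)=\varphi(e_r). \tag{3}$$

The first proposition refines Knuth's lemma. It says that a path pays in (2) for the middle exits at each of its vertices, and also for certain alternatives uncovered at a neighbouring vertex that it has just missed.

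**Proposition 1.** *Let $w$ be an interior vertex. If $r=0$, then $\varphi(e_0)\ge m$. If $r\ge1$, then*
$$\varphi(e_0)\ge m+\kappa(e_r),\qquad \varphi(e_r)\ge m+\kappa(e_0),$$
$$\varphi(e_i)\ge m+\kappa(e_0)+\kappa(e_r)\quad\text{for }0<i<r .$$

*Proof.* The label of a middle exit belongs to $S(w)$. It belongs to no $S(v_i)$, since otherwise Observation 2 would make this exit an upper side of a tile. This proves the case $r=0$.

Let $r\ge1$. Put $c=w\setminus\{z_{r-1},z_r\}$ and $c'=w\setminus\{z_0,z_1\}$, and let
$$Z=S(v_r)\setminus S(c),\qquad Z'=S(v_0)\setminus S(c').$$
Then $|Z|=\kappa(e_r)$ and $|Z'|=\kappa(e_0)$. Both sets lie in $S(w)$, and neither contains the label of a middle exit.

*Claim.* Suppose that $x\in Z$, that $i<r$, and that some $x$-edge has tail $q\subseteq v_i$. Then $z_r\in q$ and $z_0\notin q$. Moreover, $w$ has only one exit, and its label is $x$.

To prove the claim, note first that no $x$-edge has its tail contained in $c$. Suppose that $z_r\notin q$. Then $z_{r-1}\in q$, and so $i<r-1$. Now $z_{r-1}\in q\setminus v_{r-1}$ and $z_r,z_i\in v_{r-1}\setminus q$, which contradicts (T2). Hence $z_r\in q$.

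Choose an $x$-edge with tail $p\subseteq v_r$, and walk along the $x$-track from $p$ to $q$. All tails on this walk are contained in $w$, and one step goes from a tail $p'$ to $p'\cup\{z_r\}$. We have $p'\subseteq v_r$, and therefore $z_{r-1}\in p'$. The tile crossed at this step also has a $z_r$-edge with tail $p'$.

Suppose that $p'\ne v_r$, and walk along the $z_r$-track from $e_r$ to this edge. By Observation 2, the first tile crossed has $e_r$ as an upper side. The only such tile has labels $z_{r-1}$ and $z_r$. So $z_{r-1}$ is removed, contrary to $z_{r-1}\in p'$. Hence $p'=v_r$.

The walk along the $x$-track therefore reaches an exit of $w$ by crossing the right tile of $w$. Since $q\subsetneq w$, the walk continues by removing an element. This exit is thus an upper side of both its tiles, so it is the only exit of $w$. The next tile crossed is the left tile, where $z_0$ is removed. Hence $z_0\notin q$, and the claim is proved.

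Suppose now that $m\ge0$. By the claim, $Z$ is disjoint from $S(v_i)$ for every $i<r$, and in particular from $Z'$. By mirror symmetry, $Z'$ is disjoint from $S(v_i)$ for every $i>0$. Counting $Z$, $Z'$ and the $m$ middle exits gives all three inequalities.

Finally suppose that $m=-1$, and let $x$ be the label of the only exit. The same sets are then disjoint apart from $x$. This gives the first two inequalities. It also gives the third, unless $x\in Z\cap Z'\cap S(v_i)$. In that case choose an $x$-edge with tail $q\subseteq v_i$. The claim gives $z_0\notin q$, while its mirror image gives $z_0\in q$. This is a contradiction. ∎

For an interior vertex $w$, define
$$A=\varphi(e_0)-m,\quad B=\varphi(e_r)-m,\quad A^*=\varphi^*(d_t)-m^*,\quad B^*=\varphi^*(d_0)-m^* .$$
These numbers are nonnegative, by Proposition 1 and its half-turned version. The second proposition links the two sums in (2).

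**Proposition 2.** *If $w$ is an interior vertex with $m,m^*\ge0$, then $A+A^*\ge1$ and $B+B^*\ge1$.*

*Proof.* Suppose that $x_t\in S(v_0)$. Walk along the $x_t$-track from $d_t$ to an edge whose tail is contained in $v_0$. By Observation 2, the first tile crossed has $d_t$ as an upper side. As $t\ge1$, this is the right tile, so the walk goes to the right. It removes $z_0$ at some step, and hence $z_0<x_t$.

Consequently, if $z_0>x_t$, then $S(w)\setminus S(v_0)$ contains $x_t$ as well as the labels of the $m$ middle exits. This gives $A\ge1$. If $z_0<x_t$, the same argument in the half-turned tiling gives $A^*\ge1$. The second inequality is the mirror image of the first. ∎

## 5 Edge weights

We fix the following constants. All decimals in these definitions are exact.
$$s=0.829,\qquad \rho=2.23\,s=1.84867,\qquad \mu=0.634,\qquad \theta=0.9857 .$$

| $k$ | $0$ | $1$ | $2$ | $3$ | $4$ | $\ge5$ |
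|---|---|---|---|---|---|---|
| $u(k)$ | $1$ | $1.083$ | $1.24$ | $1.349$ | $1.439$ | $1.513$ |

Since $\theta^2=0.97160\ldots$ and $\mu s\rho=0.97163\ldots$, we have
$$\theta^2\le\mu s\rho. \tag{4}$$

For an edge $e$ that lies in two tiles, put
$$\eta(e)=\begin{cases}u(\kappa^*(e))/u(\kappa(e))&\text{if $e$ is lateral,}\\ \mu&\text{if $e$ is branching,}\\ 1/\mu&\text{if $e$ is merging.}\end{cases}$$
The *forward weight* and *backward weight* of $e$ are
$$W(e)=s^{\varphi^*(e)}\,\eta(e),\qquad W^*(e)=s^{\varphi(e)}/\eta(e).$$
The half-turn replaces $\eta$ by $1/\eta$, so it exchanges $W$ and $W^*$. Both weights are less than $2$, and
$$W(e)\,W^*(e)=s^{\varphi(e)+\varphi^*(e)}. \tag{5}$$

For an interior vertex $w$, let $\operatorname{Out}(w)$ be the sum of $W$ over its exits, and let $\operatorname{In}(w)$ be the sum of $W^*$ over its entries. We bound these sums using the function
$$\Phi_m(A,A^*,a;\,B,B^*,b)=s^m\left(\frac{s^{B^*}u(a)}{u(A+m)}+\frac{s^{A^*}u(b)}{u(B+m)}+m\mu\,s^{a+b}\right).$$
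Put $\omega(0,1)=\theta$ and $\omega(1,0)=1/\theta$, and put $\omega(i,j)=1$ for all other pairs. Then $\omega(i,j)\,\omega(j,i)=1$.

**Proposition 3.** *Let $m,A,A^*,a,B,B^*,b$ be nonnegative integers with $a\le A^*$, $b\le B^*$, $A+A^*\ge1$ and $B+B^*\ge1$. Write $\Phi=\Phi_m(A,A^*,a;B,B^*,b)$. Then:*

1. *$\Phi\le\rho\,\omega(A,A^*)\,\omega(B,B^*)$;*
2. *if $A^*,B^*\ge1$, then $\Phi\le\rho\theta^2$.*

The proof is an elementary calculation, given in Appendix A.

**Proposition 4.** *Every interior vertex $w$ of a tiling satisfies $\operatorname{In}(w)\operatorname{Out}(w)\le\rho^2$.*

*Proof.* Suppose that $m\ge0$, and put $a=\kappa^*(d_0)$ and $b=\kappa^*(d_t)$. The half-turned version of Proposition 1 gives $a\le A^*$ and $b\le B^*$. It also gives $\varphi^*(d)\ge m^*+a+b$ for each middle exit $d$. Using (3), we obtain
$$W(d_0)=\frac{s^{m^*+B^*}u(a)}{u(A+m)},\qquad W(d_t)=\frac{s^{m^*+A^*}u(b)}{u(B+m)},\qquad W(d)\le\mu\,s^{m^*+a+b}.$$
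Therefore
$$\operatorname{Out}(w)\le s^{m^*-m}\,\Phi_m(A,A^*,a;B,B^*,b). \tag{6}$$

If also $m^*\ge0$, then Propositions 2 and 3 give
$$\operatorname{Out}(w)\le s^{m^*-m}\rho\,\omega(A,A^*)\,\omega(B,B^*).$$
The same argument in the half-turned tiling gives
$$\operatorname{In}(w)\le s^{m-m^*}\rho\,\omega(A^*,A)\,\omega(B^*,B).$$
The product of these two bounds is $\rho^2$.

If instead $m^*=-1$, then $A^*,B^*\ge1$ by definition. So (6) and Proposition 3 give $\operatorname{Out}(w)\le s^{-1-m}\rho\theta^2$. The only entry is branching and has $\varphi\ge m$, so $\operatorname{In}(w)\le s^m/\mu$. By (4), the product is at most $\rho^2$.

The remaining case, $m=-1$, follows from the case $m^*=-1$ by a half-turn. ∎

## 6 A new upper bound

**Theorem 1.** *Every $2N1$–$2N3$ domain on $n$ alternatives has at most $2.23^n$ orders. Equivalently, $g(n)\le2.23^n$ for every $n\ge1$.*

*Proof.* Let $\mathcal D$ be a $2N1$–$2N3$ domain on $[n]$, with $n\ge2$. Append two new alternatives, $0$ and then $n+1$, to the end of every order. Every new triple satisfies $2N3$. By (T1), the extended orders are paths in a tiling with the $N=n+2$ labels $0,\dots,n+1$.

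For $\pi\in\mathcal D$, let $w_i$ be the set of its first $i$ alternatives. The sets $w_1,\dots,w_n$ are nonempty and contain neither $0$ nor $n+1$, so they are interior vertices. Let $\epsilon_i$ be the edge from $w_i$ to $w_{i+1}$, and put
$$P(\pi)=\prod_{i=1}^{n-1}\frac{W(\epsilon_i)}{\operatorname{Out}(w_i)},\qquad P^*(\pi)=\prod_{i=1}^{n-1}\frac{W^*(\epsilon_i)}{\operatorname{In}(w_{i+1})} .$$

Consider the random walk that starts at $w_1$ and chooses each exit with probability proportional to $W$. It follows $\pi$ with probability $P(\pi)$. There are at most $n$ choices of $w_1$, so $\sum_\pi P(\pi)\le n$. Walking backwards from $w_n=[n]$ gives $\sum_\pi P^*(\pi)\le1$ in the same way. By the Cauchy–Schwarz inequality,
$$\sum_{\pi\in\mathcal D}\sqrt{P(\pi)P^*(\pi)}\le\sqrt n. \tag{7}$$

By (2) and (5), the product of all the numerators in $P(\pi)P^*(\pi)$ is at least $s^{2N}$. Each of $\operatorname{Out}(w_1)$ and $\operatorname{In}(w_n)$ is at most $2N$. The other denominators pair up at $w_2,\dots,w_{n-1}$, where Proposition 4 applies. Hence every $\pi\in\mathcal D$ satisfies
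$$\sqrt{P(\pi)P^*(\pi)}\ge\frac{s^{n+2}}{2(n+2)\,\rho^{\,n-2}} .$$
Together with (7), this gives
$$|\mathcal D|\le 2(n+2)\sqrt n\;s^{-4}\,2.23^{\,n-2}\le(n+2)^{3/2}\,2.23^n .$$

It remains to remove the polynomial factor. By Observation 1, for all $n\ge1$ and $k\ge2$,
$$g(n)^k\le g(kn)\le(kn+2)^{3/2}\,2.23^{kn}.$$
Take $k$th roots and let $k\to\infty$. ∎

In geometric terms, a simple arrangement of $n$ pseudolines has at most $2.23^n$ cutpaths.

**Corollary 1.** *For every $n\ge1$,*
$$\frac{f(n)}{g(n)}\ge\frac{h(n)}{g(n)}\ge0.2029\cdot1.002188^n .$$
*For $n\ge730$, no largest peak-pit domain has maximum width, and no maximum Condorcet domain is a peak-pit domain of maximum width.*

*Proof.* Combine Theorem 1 with (1), using $2.23488/2.23>1.002188$. The right-hand side exceeds $1$ when $n\ge730$. ∎

Because the gap is exponential, it survives the deletion of a small proportion of the alternatives.

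**Corollary 2.** *There is an $\varepsilon>0$ such that the following statements hold for every Condorcet domain $\mathcal D$ on $n$ alternatives with $|\mathcal D|\ge2.234^n$.*

1. *For every societal axis, there are at least $\varepsilon n$ pairwise disjoint triples that satisfy neither $2N1$ nor $2N3$.*
2. *If $\mathcal D$ is peak-pit, then any two of its orders agree on at least $\varepsilon n$ pairwise disjoint pairs.*

*For all sufficiently large $n$, every maximum Condorcet domain and every largest peak-pit domain has at least $2.234^n$ orders.*

*Proof.* Take a maximal disjoint family of the triples, or pairs, in question. Let $Y$ be its union and let $k=|Y|$. The restriction of $\mathcal D$ to the complement of $Y$ is a $2N1$–$2N3$ domain in the first case, and a peak-pit domain of maximum width in the second.

An order is determined by its restrictions to $Y$ and to the complement, together with the set of positions occupied by $Y$. Theorem 1 and Raz's bound therefore give
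$$|\mathcal D|\le\binom nk C^k\,2.23^{\,n-k}.$$
Choose $\delta\in(0,1)$ with $(eC/\delta)^\delta<2.234/2.23$. If $k\le\delta n$, then $\binom nkC^k\le(eC/\delta)^{\delta n}$, and so $|\mathcal D|<2.234^n$. Hence $k>\delta n$, and we may take $\varepsilon=\delta/3$. The last assertion follows from (1). ∎

## 7 Summary of bounds

The limit of $g(n)^{1/n}$ exists by Observation 1, and it lies between $2.083$ and $2.23$. Table 1 compares the bounds for $g(n)$ with those for peak-pit domains in general.

**Table 1.** Bases of exponential bounds. The new value is in bold.

| Function | Type of bound | Base | Source |
|---|---|---|---|
| $g(n)$ | lower | $2.083$ | [1] |
| $g(n)$ | upper | $2.487$ | [3] |
| $g(n)$ | upper | $2.461$ | [1] |
| $g(n)$ | upper | **2.23** | Theorem 1 |
| $h(n)$ | lower | $2.1973$ | [7] |
| $h(n)$ | lower | $2.23488$ | [6] |

We do not expect $2.23$ to be the true growth rate, nor $730$ to be the true threshold.

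**Problem 1.** Is $g(n)<h(n)$ for every $n\ge8$?

Proposition 1 of [8] includes the inequality $g(n+m)\ge2g(n)g(m)$. Applied to Fishburn's domain on $12$ alternatives, it would give a growth rate of at least $(2\cdot5034)^{1/12}>2.155$. The argument given there uses all concatenations of two domains in both orders. However, this creates triples on which the orders $xyz$, $yxz$, $zxy$ and $zyx$ all occur, and such a triple is not peak-pit. The argument thus proves the inequality for $g_w$ rather than for $g$, so we have left this value out of Table 1. Theorem 1 is not strong enough to exclude it.

**Problem 2.** Is $\lim_{n\to\infty}g(n)^{1/n}<2.155$?

Our proof depends on the tiling, and it does not apply to domains of maximum width that are not peak-pit. The question in [8] of whether $g_w(n)\le h(n)$ therefore remains open. A positive answer to the next problem would settle it for large $n$.

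**Problem 3.** Is $g_w(n)=O(2.23^n)$?

## Appendix A

We prove Proposition 3. The thresholds that we need satisfy
$$\rho\theta^2>1.7961,\quad\rho\theta>1.8222,\quad\rho>1.8486,\quad\rho/\theta>1.8754,\quad\rho/\theta^2>1.9026 .$$
All entries of Tables 2 and 3 are rounded upwards.

**Table 2.** Each expression is decreasing in $k$ for $k\ge5$.

| | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k=5$ |
|---|---|---|---|---|---|
| $u(k)+s^k/u(1)$ | 1.8485 | 1.8746 | 1.8751 | 1.8752 | 1.8746 |
| $u(k)+s^k/u(2)$ | 1.7516 | 1.7943 | 1.8085 | 1.8199 | 1.8288 |
| $u(k)+s^k$ | 1.9120 | 1.9273 | 1.9188 | 1.9114 | 1.9046 |

**Table 3.** The last column is an upper bound valid for all $m\ge1$.

| | Expression | $m=1$ | $m=2$ | $m=3$ | $m=4$ | Bound |
|---|---|---|---|---|---|---|
| $R_1$ | $s^m\big(2/u(m+1)+m\mu\big)$ | 1.8627 | 1.8904 | 1.8755 | 1.8221 | $1.891$ |
| $R_2$ | $s^m\big(2/u(m+2)+m\mu\big)$ | 1.7547 | 1.8266 | 1.8368 | 1.8221 | $1.837$ |
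| $R_3$ | $s^m\big(s/u(m+1)+1/u(m)+m\mu\big)$ | 1.8453 | 1.8480 | 1.8342 | 1.7848 | $\rho$ |
| $R_4$ | $s^m\big(s/u(m+2)+1/u(m)+m\mu\big)$ | 1.8005 | 1.8216 | 1.8182 | 1.7848 | $\rho\theta$ |
| $R_5$ | $s^m\big(2s/u(m)+m\mu\big)$ | 1.7948 | 1.7904 | 1.7839 | 1.7420 | $\rho\theta^2$ |
| $R_6$ | $s^m\big(1.93/u(m)+m\mu s^2\big)$ | 1.8386 | 1.6686 | 1.5598 | 1.4566 | $\rho$ |
| $R_7$ | $s^m\big(1.8/u(m)+m\mu s^2\big)$ | 1.7391 | 1.5965 | 1.5049 | 1.4140 | $\rho\theta^2$ |

Each row of Table 3 has the form $s^m(\alpha_m+m\beta)$, where $\alpha_m$ is non-increasing and $\alpha_m\ge\beta$. For $m\ge4$, passing from $m$ to $m+1$ multiplies it by at most $6s/5<1$. This justifies the last column.

We need two more inequalities. The first is
$$\frac{u(1)-1}{u(m)}\le m\mu(1-s)\qquad\text{for }m\ge1. \tag{8}$$
Its left side is below $0.077$ and its right side is above $0.108$. The second is
$$s^l u(k)+s^k u(l)\le2s\,u(1)<1.7957\qquad\text{for }k,l\ge1. \tag{9}$$
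To see this, note that the differences $u(l+1)-u(l)$ for $l\ge1$ are $0.157,\,0.109,\,0.090,\,0.074,\,0,\dots$. Each is at most $s^{l-1}(1-s)u(1)$, whose first four values exceed $0.185,\,0.153,\,0.127,\,0.105$. So the left side of (9) is non-increasing in $l$, and by symmetry also in $k$.

**Case 1: $A^*,B^*\ge1$.** Both values of $\omega$ are at least $\theta$, so it suffices to prove that $\Phi\le\rho\theta^2$. We replace both denominators in $\Phi$ by $u(m)$. By (9) and the monotonicity of $u$,
$$s^{B^*}u(a)+s^{A^*}u(b)<1.7957 .$$

* If $m=0$, this already gives $\Phi\le\rho\theta^2$.
* If $m\ge1$ and $a+b\ge2$, it gives $\Phi\le R_7$.
* If $m\ge1$ and $a+b\le1$, then
$$\Phi\le s^m\left(\frac{s\,(u(a)+u(b))}{u(m)}+m\mu s^{a+b}\right).$$
By (8), this is largest when $a=b=0$, where it equals $R_5$.

**Case 2: $A^*=B^*=0$.** Then $a=b=0$ and $A,B\ge1$. The bounds on $R_1$ and $R_2$ in Table 3 also hold for $m=0$, because $2/u(1)<1.847$ and $2/u(2)<1.613$.

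* If $A=B=1$, then $\Phi=R_1\le\rho/\theta^2$.
* If exactly one of $A,B$ equals $1$, then $\Phi\le(R_1+R_2)/2\le1.864\le\rho/\theta$.
* If $A,B\ge2$, then $\Phi\le R_2\le\rho$.

**Case 3: exactly one of $A^*,B^*$ is zero.** By symmetry, assume that $A^*=0$ and $B^*\ge1$. Then $a=0$ and $A\ge1$, and
$$\Phi\le s^m\left(\frac{s^{B^*}}{u(A+m)}+\frac{u(b)}{u(m)}+m\mu s^b\right).$$
It suffices to bound $\Phi$ by the following values.

| | $B^*=1$ | $B^*\ge2$ |
|---|---|---|
| $A=1$ | $\rho$ | $\rho/\theta$ |
| $A\ge2$ | $\rho\theta$ | $\rho$ |

* If $m=0$, then $\Phi\le u(B^*)+s^{B^*}/u(A)$. The four bounds follow from the first two rows of Table 2.
* If $m\ge1$ and $b\le1$, then (8) lets us take $b=0$. We obtain $\Phi\le R_3\le\rho$ when $A=1$, and $\Phi\le R_4\le\rho\theta$ when $A\ge2$.
* If $m\ge1$ and $b\ge2$, then $B^*\ge b\ge2$. The last row of Table 2 gives $s^{B^*}+u(b)\le1.93$, and hence $\Phi\le R_6\le\rho$.

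This proves both parts of Proposition 3. ∎
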